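\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.05in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}

\title{High-Dimensional Estimation of the Variance Explained by Interactions:
Sharp Thresholds with and without Normality}
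\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a regression with $p$ explanatory variables, a basic measure of the
interactions is the variance they explain beyond the main effects. Under a
normal design it is a weighted squared norm of the principal Hessian matrix.
We determine the sample size $n$ needed to estimate it without sparsity or
hierarchy, for a response with variance at most one and bounded fourth moment.
For normal designs with an arbitrary unknown covariance matrix, the minimax rate
is $\min(1,n^{-1/2}+p/n)$. Suppose instead that every quadratic polynomial of
the design has bounded kurtosis, and a variance between $a$ and $b$ times its
value under normality, for known $0<a<1<b$. As $p\to\infty$, the minimax
absolute error then converges to $1/[1+T_k\{(b+a)/(b-a)\}]$ whenever
$p^{2k/(k+1)}\ll n\ll p^{2(k+1)/(k+2)}$, where $T_k$ is the Chebyshev
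polynomial. Uniform consistency therefore requires $n\ge p^{2-o(1)}$.
Confidence intervals that are honest over this class can shrink to a point
under normal designs if $n\gg p^{3/2}$, and cannot do so uniformly if
$n\ll p^{3/2}$. For interactions of order $d$ among independent, identically
distributed normal or finitely valued variables, an arbitrarily small fixed
amount of unknown selection raises the required sample size from at most about
$p^{d/2}$ to $p^{d-o(1)}$.
\end{abstract}

\section{Introduction}

Whether a response is adequately described by its main effects is an old
question in regression. A quantitative version asks how much of its variance is
explained by products of the explanatory variables once the main effects have
been fitted. In genetics this is the non-additive variance. Its size is central
to the debate on missing heritability \citep{Zuk2012}, and it is hard to
estimate even from biobank samples \citep{Hivert2021}. The question remains
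meaningful when the interactions are so many and so weak that none of them can
be located.

High-dimensional methods have mostly aimed at locating a few strong
interactions, often under a hierarchy assumption \citep{Bien2013,Hao2014}.
\cite{Tang2019} dispense with hierarchy by estimating a sparse principal Hessian
matrix \citep{Li1992}; see also \cite{Wang2019}. Their approach has a special
appeal. Under normality, the covariance matrix of the roughly $p^2/2$ products
is determined by the $p\times p$ covariance matrix of the variables, so the
fourth moments of the design need not be estimated. \cite{Tang2019} replace
normality by a condition on third and fourth moments, and suggest that this
condition can be checked from the data. This raises three questions. How much
does the normal structure save? How much of the saving remains if the structure
holds only approximately? How many observations are needed before the data can
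confirm the answer obtained under normality?

For main effects, explained variance is well studied. With $D$ variables and a
known covariance matrix, it can be estimated once $n\gg D^{1/2}$
\citep{Dicker2014,Verzelen2018,Kong2018}. An unknown covariance matrix makes the
problem harder \citep{Verzelen2018}. For a well-conditioned unknown covariance
matrix, \cite{Kong2018} combine U-statistics with polynomial approximation to
reach accuracy $\epsilon$ from about $D^{1-c/\log(1/\epsilon)}$ observations,
and they give corresponding lower bounds. \cite{Lu2026} studies linear
functionals when $D$ is proportional to $n$. In nonparametric regression, the
effect of an unknown rough design is studied by \cite{Robins2008} and
\cite{Aronow2026}. Lower bounds for the linear model do not transfer to
interactions. They are free to choose the law of the feature vector, whereas
here all the features are functions of only $p$ variables. Indeed, we shall see
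that an unknown covariance matrix alone costs nothing in the rate.

In this paper, we answer the three questions for the variance explained by
interactions. Under a normal design, it can be estimated consistently exactly
when $n\gg p$ (Theorem~\ref{tm:1}). Our main result concerns designs whose
quadratic polynomials have bounded kurtosis, and variances within fixed known
factors of their normal values. The limiting minimax error is then a staircase,
with steps at
\[
n\asymp p,\quad p^{4/3},\quad p^{3/2},\quad p^{8/5},\quad\ldots,
\]
and we find the exact height of every step (Theorem~\ref{tm:2}). However close
the factors are to one, uniform consistency needs $p^{2-o(1)}$ observations,
which is the exponent needed to fit the full quadratic model. If the design is
in fact normal, an honest lower confidence bound becomes tight beyond $p^{4/3}$
observations, and an honest two-sided interval beyond $p^{3/2}$
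(Theorem~\ref{tm:3}). The loss of the square-root saving extends to
interactions of any fixed order and to discrete variables (Theorem~\ref{tm:4}).

Our estimators apply the method of \cite{Kong2018} to whitened quadratic
features. The main new work is in the lower bounds. We perturb the design along
a few random polynomials, and choose the prior so that the responses are almost
exactly normal given the design points. Their covariance matrix is a power
series in a kernel matrix, and its coefficients are the very quantities that the
U-statistics estimate. The classical duality between moment matching and
polynomial approximation \citep{Lepski1999,Cai2011} then gives the exact
constants.

Section~\ref{s2} introduces the target and the estimators, and
Section~\ref{s3} describes their computation. Section~\ref{s4} states the
results. All proofs are in the Appendix.

\section{Methods}\label{s2}

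\subsection{Principal Hessian Matrix and Interaction Variance}

Let $P$ be the law of $(Y,X)$, where $X\in\RR^p$ has mean zero and an unknown
positive definite covariance matrix $\Sigma$. The interaction variance is
\begin{equation}\label{eq:V}
V=V(P)=\min_{\deg q\le1}\EE\{Y-q(X)\}^2-\min_{\deg q\le2}\EE\{Y-q(X)\}^2,
\end{equation}
where $q$ ranges over polynomials. As in \cite{Tang2019}, squares are counted
among the interactions. Our upper bounds need no model for $\EE(Y\mid X)$. The
lower bounds for $V$ hold already in the model
\begin{equation}\label{eq:model}
Y=\sum_{i<j}\beta_{ij}X_iX_j+\sigma\varepsilon,\qquad
\varepsilon\sim N(0,1)\text{ independent of }X,
\end{equation}
with $X$ distributed as $-X$, so that all third moments vanish.

For $q(x)=q(0)+w^\T x+x^\T Bx$ with $B$ symmetric, let
$\Var_\Sigma(q)=w^\T\Sigma w+2\tr(B\Sigma B\Sigma)$ be its variance under
$N(0,\Sigma)$. Fix known constants $0<a\le1\le b$ and $L>15$.

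\begin{condition}\label{con:1}
Every polynomial $q$ of degree at most two satisfies
\[
a\Var_\Sigma(q)\le\Var\{q(X)\}\le b\Var_\Sigma(q),\qquad
\EE\{q(X)-\EE q(X)\}^4\le L[\Var\{q(X)\}]^2 .
\]
The response satisfies $\Var(Y)\le1$ and $\EE(Y-\EE Y)^4\le L$.
\end{condition}

Let $\cP(a,b)$ be the class of laws satisfying Condition~\ref{con:1}, and let
$\cN$ be the subclass with $X$ normal. Every centered nondegenerate normal
design is allowed, because a quadratic polynomial of normal variables has
kurtosis at most $15$. To see this, write it, after centering, as a sum of
independent terms $wx+\beta(x^2-1)$ with $x\sim N(0,1)$. Each has fourth
cumulant $48\beta^2(\beta^2+w^2)\le12(2\beta^2+w^2)^2$.

The case $a=b=1$ says that the third and fourth moments of $X$ are those of
$N(0,\Sigma)$. It implies Condition~1 of \cite{Tang2019}. Taking $a<1<b$ allows
this structure to hold approximately. Nothing is assumed about sparsity, or
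about the condition number of $\Sigma$.

Let $\theta=\Sigma^{-1}\Cov(X,Y)$ and $e=Y-\EE Y-\theta^\T X$. The residual-based
principal Hessian matrix of \cite{Li1992} is
$\Psi=\Sigma^{-1}\EE(eXX^\T)\Sigma^{-1}$. Under normality and a smooth
regression function, it is the average Hessian of that function. To relate it to
$V$, define the features
\[
\psi_\Sigma(x)=(z,\;zz^\T/\sqrt2),\qquad z=\Sigma^{-1/2}x,
\]
in the Euclidean space of pairs of a vector and a symmetric matrix. Let
$G=\Cov\{\psi_\Sigma(X)\}$ and $c=\Cov\{\psi_\Sigma(X),e\}$.

\begin{proposition}\label{prop:1}
For $P\in\cP(a,b)$ there is a measure $\nu$ on $[a,b]$ with total mass $V$ and
moments $m_j=\int x^j\,d\nu=c^\T G^{j-1}c$. Its first moment is
$m_1=\tr(\Psi\Sigma\Psi\Sigma)/2$.
\end{proposition}

Under normality $\nu$ is concentrated at $1$, so that $V=m_1$. In general the
principal Hessian matrix gives only the first moment of a measure whose total
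mass we want.

\subsection{Estimation of $V$}

Let $\{y_i,x_i\}_{i=1}^n$ be independent observations from $P$, and let
$N=\lfloor n/3\rfloor$. From the first $N$ of them, with mean response $\bar y$,
compute
\[
S=N^{-1}\sum_{i=1}^Nx_ix_i^\T,\qquad
\widehat\theta=S^{-1}N^{-1}\sum_{i=1}^N(y_i-\bar y)x_i .
\]
We center the other observations by differencing. For $i=1,\dots,N$, let
\begin{equation}\label{eq:WR}
W_i=\frac{\psi_S(x_{N+i})-\psi_S(x_{2N+i})}{\sqrt2},\qquad
R_i=\frac{y_{N+i}-y_{2N+i}-\widehat\theta^\T(x_{N+i}-x_{2N+i})}{\sqrt2}.
\end{equation}
Following \cite{Kong2018}, we estimate $m_j$ for $j\ge1$ by
\begin{equation}\label{eq:mj}
\widehat m_j=\binom{N}{j+1}^{-1}\sum_{i_0<\dots<i_j}
R_{i_0}\langle W_{i_0},W_{i_1}\rangle\cdots
\langle W_{i_{j-1}},W_{i_j}\rangle R_{i_j}.
\end{equation}
We set $\widehat m_j=0$ if $S$ is singular or $N\le j$. For a polynomial
$h(x)=\sum_{j=1}^k\alpha_jx^j$ without constant term, write
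$\widehat m(h)=\sum_j\alpha_j\widehat m_j$.

Since $V=\int1\,d\nu$, we want $h$ to be close to one on $[a,b]$. For $a<b$, let
$T_k$ be the Chebyshev polynomial of degree $k\ge0$, and put
\[
\tau_k=T_k\Big(\frac{b+a}{b-a}\Big),\qquad
h_k(x)=\frac{1}{\tau_k+1}\Big\{\tau_k-T_k\Big(\frac{a+b-2x}{b-a}\Big)\Big\}.
\]
The estimator $\widehat V_k$ is $\widehat m(h_k)+1/(\tau_k+1)$, projected onto
$[0,1]$.

For confidence intervals we use polynomials with $h_k^-\le1\le h_k^+$ on $[a,b]$:
\begin{gather*}
h_1^-(x)=x/b,\qquad h_2^-(x)=h_3^-(x)=2x-x^2,\\
h_1^+(x)=x/a,\qquad h_2^+(x)=\frac{x(a+b-x)}{ab},\qquad
h_3^+(x)=2x-x^2+\frac{x(x-1)^2}{a}.
\end{gather*}
The inequalities follow from $1=2x-x^2+(x-1)^2$ and $(x-a)(b-x)\ge0$. With
$\Delta_k=(p/n)^{1/4}+(p^{2k}/n^{k+1})^{1/2}$, define
\[
\widehat I_k=\big[\widehat m(h_k^-)-\Delta_k^{1/2},\;
\widehat m(h_k^+)+\Delta_k^{1/2}\big]\cap[0,1],\qquad k=1,2,3.
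\]

\section{Algorithm}\label{s3}

The quadratic features never have to be formed, because
\begin{equation}\label{eq:kernel}
\langle\psi_S(x),\psi_S(x')\rangle=x^\T S^{-1}x'+(x^\T S^{-1}x')^2/2 .
\end{equation}
As in \cite{Kong2018}, the sum over increasing indices in \eqref{eq:mj} is
obtained from powers of a triangular matrix. For $n\ge p$,
Algorithm~\ref{alg:1} takes $O\{n^2(p+k)\}$ operations.

\begin{algorithm}[h]
\caption{Estimation of the interaction variance}\label{alg:1}
\begin{algorithmic}[1]
\STATE Compute $S$, $\widehat\theta$ and $R=(R_1,\dots,R_N)^\T$.
\STATE Using \eqref{eq:kernel}, set $H_{il}=\langle W_i,W_l\rangle$ for $i<l$,
and $H_{il}=0$ otherwise.
\STATE For $j=1,\dots,k$, set $\widehat m_j=R^\T H^jR\big/\binom{N}{j+1}$.
\STATE Return $\widehat V_k$, and also $\widehat I_k$ if $k\le3$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{s4}

For a class $\cP$ of laws, let
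$\mathcal R(\cP)=\inf_{\widehat V}\sup_{P\in\cP}\EE|\widehat V-V(P)|$, where the
infimum is over all estimators based on $n$ observations. The letter $C$ denotes
constants that do not depend on $n$, $p$ or $P$. For matrices, $\|\cdot\|$ and
$\|\cdot\|_F$ are the operator and Frobenius norms.

\subsection{Non-asymptotic Results}

The first lemma is a version of the variance bound of \cite{Kong2018}.

\begin{lemma}\label{la:1}
Let $(W_i,R_i)$, $i\le N$, be independent copies of $(W,R)\in\RR^D\times\RR$.
Suppose that $\EE R^4\le B$ and $\EE\langle w,W\rangle^4\le B$ for all unit
vectors $w$. Put $G=\EE(WW^\T)$ and $c=\EE(RW)$. For $N>j$, the statistic
\eqref{eq:mj} has mean $c^\T G^{j-1}c$ and variance at most
$C(N^{-1}+D^j/N^{j+1})$, where $C$ depends only on $j$ and $B$.
\end{lemma}

\begin{lemma}\label{la:2}
Let $P\in\cP(a,b)$, and fix a polynomial $h$ of degree at most $k$ with
$h(0)=0$. Let $\xi$ be the distance from $\widehat m(h)$ to the set
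$\{Vh(x):a\le x\le b\}$. Then $\EE\min(\xi,1)\le C\Delta_k$.
\end{lemma}

Under normality, the principal Hessian statistic $\widehat m_1$ is enough.

\begin{theorem}\label{tm:1}
For all $n\ge1$ and $p\ge2$,
\[
C^{-1}\min(1,n^{-1/2}+p/n)\le\mathcal R(\cN)\le C\min(1,n^{-1/2}+p/n),
\]
where $C$ depends only on $L$. The upper bound is attained by $\widehat m_1$
projected onto $[0,1]$. The lower bound holds even if $\Sigma=I$ is known.
\end{theorem}

\subsection{Asymptotic Results}

From now on $p\to\infty$, with $n$ depending on $p$ and with $a,b,L$ fixed. We
write $u\ll v$ for $u/v\to0$, and put
\[
n_k=p^{2k/(k+1)} .
\]

\begin{theorem}\label{tm:2}
Let $a<1<b$, and fix $k\ge0$.
\begin{enumerate}
\item[(i)] If $n\gg n_k$, then
$\limsup\sup_{P\in\cP(a,b)}\EE|\widehat V_k-V|\le1/(1+\tau_k)$.
\item[(ii)] If $n\ll n_{k+1}$, then
$\liminf\mathcal R\{\cP(a,b)\}\ge1/(1+\tau_k)$.
\end{enumerate}
Hence, for $n_k\ll n\ll n_{k+1}$,
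\[
\mathcal R\{\cP(a,b)\}\longrightarrow\frac{1}{1+T_k\{(b+a)/(b-a)\}} .
\]
Moreover, $\mathcal R\{\cP(a,b)\}\to0$ if and only if
$\liminf\log n/\log p\ge2$.
\end{theorem}

For example, $a=1/2$ and $b=2$ give the following limits.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\lim\log n/\log p$ & $(0,1)$ & $(1,4/3)$ & $(4/3,3/2)$ & $(3/2,8/5)$ & $(8/5,5/3)$\\
\midrule
Risk over $\cP(a,b)$ & $1/2$ & $3/8$ & $9/50$ & $27/392$ & $81/3362$\\
\bottomrule
\end{tabular}
\end{center}
The risk over $\cN$ tends to zero in every column but the first. For
$p\ll n\ll p^{4/3}$, the estimator $\widehat V_1$, which uses only the principal
Hessian statistic, is asymptotically minimax over $\cP(a,b)$. Correcting for
the fourth moments of the design lowers the limiting worst-case error only from
the order $p^{4/3}$ onwards.

One may hope to do better when the design happens to be normal, by checking this
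from the data. Call an interval $\widehat I$ honest at level $1-\alpha$ if
$\liminf\inf_{P\in\cP(a,b)}\PP(V\in\widehat I)\ge1-\alpha$. For $0<v<1$, define
\begin{gather*}
J_0(v)=[0,1],\qquad J_1(v)=[v/b,\;v/a]\cap[0,1],\\
J_2(v)=\Big[v,\;v+v\frac{(1-a)(b-1)}{ab}\Big]\cap[0,1],\qquad J_3(v)=\{v\}.
\end{gather*}
The next theorem identifies these as the best limits of honest intervals under
normality.

\begin{theorem}\label{tm:3}
Let $a<1<b$ and $0<v<1$.
\begin{enumerate}
\item[(i)] Let $k\in\{1,2,3\}$ and $n\gg n_k$. Then $\PP(V\in\widehat I_k)\to1$
uniformly over $\cP(a,b)$. Along any sequence of laws in $\cN$ with $V\to v$, the
endpoints of $\widehat I_k$ converge in probability to those of $J_k(v)$.
\item[(ii)] Let $k\in\{0,1,2\}$ and $n\ll n_{k+1}$. Let $\widehat I$ be honest at
level $1-\alpha$, and let $J$ be a closed interval in the interior of $J_k(v)$.
There is a sequence of laws in $\cN$, of the form \eqref{eq:model} with
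$X\sim N(0,I)$ and $V\to v$, along which
$\liminf\PP(\widehat I\supset J)\ge1-2\alpha$.
\end{enumerate}
\end{theorem}

Thus, for a normal design and $p\ll n\ll p^{3/2}$, the principal Hessian
statistic is accurate, but its accuracy cannot in general be certified. The
proof shows that, at these sample sizes, no test based on the explanatory
variables separates $N(0,I)$ from the designs that make the statistic wrong.

Finally, we consider higher orders and discrete variables. Let
$\mu=\mu_1^{\otimes p}$, where $\mu_1$ is a fixed known law with mean zero and
variance one. We assume that $\mu_1$ is normal or finitely supported, as is the
law of a standardized genotype. Let $e_d$ be the minimum of $\EE\{Y-q(X)\}^2$
over multilinear polynomials $q$ of degree at most $d$. The variance explained
by interactions of order $d$ is $V^{(d)}=e_{d-1}-e_d$.

\begin{condition}\label{con:2}
The law of $X$ has density at most $1+\eta$ with respect to $\mu$, and
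$\EE Y^4\le1$.
\end{condition}

This describes a population with independent variables from which a fraction at
most $\eta/(1+\eta)$ has been removed in an unknown way.

\begin{theorem}\label{tm:4}
Fix $d\ge2$, and consider the minimax absolute error for $V^{(d)}$ under
Condition~\ref{con:2}. If $\eta=0$, it tends to zero when $n\gg p^{d/2}$. There
is $\eta_0>0$, depending on $d$ and $\mu_1$, such that for every fixed
$0<\eta\le\eta_0$ it tends to zero if and only if $\liminf\log n/\log p\ge d$.
\end{theorem}

We end with two remarks on scope. The lower bounds use dense interactions, so
they do not conflict with the guarantees of \cite{Tang2019} for a sparse $\Psi$.
Also, we do not determine the limiting risk in the critical windows
$n\asymp n_k$.

\appendix
\section{Appendix: Proofs}

\subsection{Proofs of Proposition \ref{prop:1} and Lemmas \ref{la:1} and \ref{la:2}}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
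Up to a constant, each quadratic polynomial is $q=\langle w,\psi_\Sigma\rangle$
for a unique $w$, and $\Var_\Sigma(q)=\|w\|^2$. So the eigenvalues $\lambda_i$ of
$G$ lie in $[a,b]$. With orthonormal eigenvectors $w_i$, take
$\nu=\sum_i\lambda_i^{-1}\langle c,w_i\rangle^2\delta_{\lambda_i}$. Its moments
are $c^\T G^{j-1}c$. Its mass $c^\T G^{-1}c$ is the variance of the best
quadratic predictor of $e$, which is $V$. Finally,
$c=(0,\Sigma^{1/2}\Psi\Sigma^{1/2}/\sqrt2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{la:1}]
Each summand is a product of $j+1$ independent factors,
\[
f=(R_0W_0)^\T(W_1W_1^\T)\cdots(W_{j-1}W_{j-1}^\T)(R_jW_j),
\]
which gives the mean. For a nonempty $J\subset\{0,\dots,j\}$, let $f_J$ be
obtained by replacing each factor outside $J$ by its mean, $c$ or $G$. We claim
that $\EE f_J^2\le B^{j+1}D^{|J|-1}$.

By the Cauchy--Schwarz inequality, $\|c\|^2\le B$ and $\|G\|^2\le B$, and for
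every $H\succeq0$,
\[
\EE(R^2WW^\T)\preceq BI,\qquad \EE\{(W^\T HW)WW^\T\}\preceq B\,\tr(H)I .
\]
Multiply the factors of $f_J$ from left to right, and follow the second moment
matrix of the partial product, starting from the scalar one. A factor outside
$J$ multiplies both its trace and its operator norm by at most $B$. After a
factor in $J$, the operator norm is at most $B$ times the previous trace, so the
trace is at most $BD$ times the previous trace. Use the trace bounds before the
last element of $J$, and the norm bounds from that element on. This proves the
claim.

Two summands that share exactly $s\ge1$ indices therefore have covariance at
most $B^{j+1}D^{s-1}$. Such pairs make up a fraction at most $CN^{-s}$ of all
pairs. Summing over $s\le j+1$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{la:2}]
The statistics, the class and $V$ are invariant under invertible linear maps of
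$X$ and shifts of $Y$. So assume $\Sigma=I$ and $\EE Y=0$. We may also assume
that $p/n$ is smaller than any given constant. Put $\epsilon=\|S-I\|$.

We use Theorem~1.1 of \cite{Srivastava2013} in the following form. Suppose that
$X$ is isotropic, and that $\PP(\|\Pi X\|^2>t)\le C_0t^{-2}$ for every orthogonal
projection $\Pi$ and all $t>C_0\,\mathrm{rank}(\Pi)$. Then
$\EE\epsilon\le C(p/N)^{1/4}$ when $p/N$ is small, with $C$ depending on $C_0$.
The assumption holds by Markov's inequality, since for $\Pi$ of rank $r$ the
variable $\|\Pi X\|^2$ has mean $r$ and fourth central moment at most $L(2br)^2$.

Let $e_i=y_i-\theta^\T x_i$ and $\bar x=N^{-1}\sum_{i\le N}x_i$. Then
$S(\widehat\theta-\theta)=N^{-1}\sum_{i\le N}e_ix_i-\bar y\bar x$. By the fourth
moment bounds, this vector has mean squared norm at most $Cp/n$. Hence
\begin{equation}\label{eq:ols}
\EE\big(\|\widehat\theta-\theta\|^2;\;\epsilon\le1/2\big)\le Cp/n .
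\end{equation}
The event $\mathcal E=\{\epsilon\le1/2,\ \|\widehat\theta-\theta\|\le1\}$ thus
fails with probability at most $C(p/n)^{1/4}$.

Condition on the first $N$ observations, and suppose that $\mathcal E$ holds.
For nonconstant $q$, the ratio $\Var_S(q)/\Var_I(q)$ lies between
$(1-\epsilon)^2$ and $(1+\epsilon)^2$. So Lemma~\ref{la:1} applies to
\eqref{eq:WR} with $B\le C$ and $D\le2p^2$. As in Proposition~\ref{prop:1}, the
conditional mean of $\widehat m(h)$ is $\int h\,d\nu_S$ for a measure $\nu_S$ on
$[a(1+\epsilon)^{-2},b(1-\epsilon)^{-2}]$. Its mass is the variance of the best
quadratic predictor of $Y-\widehat\theta^\T X$, namely
$V+\|\widehat\theta-\theta\|^2$. Therefore $\int h\,d\nu_S$ is within
$C(\epsilon+\|\widehat\theta-\theta\|^2)$ of $\{Vh(x):a\le x\le b\}$. The
conditional standard deviation is at most $C(n^{-1}+p^{2k}/n^{k+1})^{1/2}$.
Taking expectations completes the proof.
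\end{proof}

\subsection{The Kernel Matrix}

Let $\mu$ be as in Theorem~\ref{tm:4}, fix $d\ge2$, and from now on put
$D=\binom pd$. Let $\varphi(x)\in\RR^D$ list the products of $d$ distinct
coordinates of $x$. They are orthonormal in $L^2(\mu)$. The function
$\kappa(x)=\|\varphi(x)\|^2/D$ is a U-statistic in the squared coordinates, so
under $\mu$ it has mean one and variance $O(1/p)$. For design points
$\bx=(x_1,\dots,x_n)$, let $\Phi$ have rows $\varphi(x_i)^\T$, and put
$K=\Phi\Phi^\T/D$.

We use two known inequalities. First, the $L^m(\mu)$ norm of a polynomial is at
most its $L^2(\mu)$ norm times a constant that depends only on $m$, $\mu_1$ and
the degree \citep[Chapters~9--11]{ODonnell2014}. Call a family of laws
\emph{regular} if their densities with respect to $\mu$ are bounded in
$L^\omega(\mu)$ for some $\omega>1$, uniformly in $p$. By H\"older's inequality,
if $X$ has a regular law and $f$ is a polynomial of bounded degree, then for
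each fixed $m$,
\begin{equation}\label{eq:hyper}
\{\EE|f(X)|^m\}^{1/m}\le C\|f\|_{L^2(\mu)} .
\end{equation}
Second, for independent positive semidefinite random matrices $H_i$ and an
integer $m\ge1$, the matrix Rosenthal inequality
\citep[Corollary~7.4]{Mackey2014} gives
\begin{equation}\label{eq:ros}
\EE\,\tr\Big(\sum_iH_i\Big)^m\le
C_m\Big\{\tr\Big(\sum_i\EE H_i\Big)^m+\sum_i\EE\,\tr H_i^m\Big\}.
\end{equation}
Here and below, powers are taken before traces.

\begin{lemma}\label{la:3}
If $x_1,\dots,x_n$ are independent with regular laws and $n\le D$, then for each
fixed integer $m\ge1$,
$\EE\,\tr(K-I)^{2m}\le Cn(n/D+1/p)^m$.
\end{lemma}

\begin{proof}
By \eqref{eq:hyper}, $\EE\{\varphi(x_i)\varphi(x_i)^\T\}\preceq CI$ and
$\EE(K_{ii}-1)^{2m}\le Cp^{-m}$. The latter bound handles the diagonal part of
$K-I$. For $i\ne j$ and given $x_j$, the entry $K_{ij}$ is a polynomial in $x_i$
with squared $L^2(\mu)$ norm $K_{jj}/D$. Hence $\EE K_{ij}^{2m}\le CD^{-m}$.

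Fix a set $A\subset\{1,\dots,n\}$ with complement $A'$. Applying \eqref{eq:ros}
to the matrices $\varphi(x_j)\varphi(x_j)^\T/D$, $j\in A'$, gives
$\EE\,\tr K_{A'A'}^m\le C\{D(n/D)^m+n\}\le Cn$. Given the points in $A'$, the
rows $w_i^\T$ of the block $K_{AA'}$ are independent, and their conditional
second moment matrices sum to at most $C(n/D)K_{A'A'}$. Also
$\EE\|w_i\|^{2m}\le C(n/D)^m$, by Minkowski's inequality. A conditional use of
\eqref{eq:ros} gives
\[
\EE\,\tr(K_{AA'}^\T K_{AA'})^m\le Cn(n/D)^m .
\]
The off-diagonal part of $K$ is four times the average, over all sets $A$, of
the block $K_{AA'}$ padded with zeros. Convexity of the Schatten $2m$-norm
completes the proof.
\end{proof}

\subsection{The Least Favorable Designs}

In this subsection $n\le p^{d-\epsilon}$ for a fixed $\epsilon>0$, and $p$ is
large. A quantity is \emph{negligible} if it is $O(p^{-M})$ for every $M$. Fix
distinct nodes $\lambda_1,\dots,\lambda_r$, in one of two cases.
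\begin{itemize}
\item Case A: $\mu=N(0,I)$, $d=2$, $a<1<b$, and all $\lambda_l\in(a,b)$.
\item Case B: $\mu$ and $d$ are general, and all $\lambda_l\in(1/2,1]$. Here we
put $b=1$.
\end{itemize}
Let $t_l=1/\lambda_l-1>-1$. Choose $0<\gamma<1/2$ such that $b|1-1/x|\le1/2$
whenever $|x-1|\le\gamma$. The identity
\begin{equation}\label{eq:id}
\lambda_l(1+t_lx)=x\{1-\lambda_l(1-1/x)\}
\end{equation}
shows that $1+t_lx$ is positive and bounded away from zero for such $x$. Let
$\bar\kappa$ be the projection of $\kappa$ onto $[1-\gamma,1+\gamma]$, and let
$\cG=\{\bx:\|K-I\|\le\gamma\}$.

For $U=(u_1,\dots,u_r)$ with $u_l\in\RR^D$, put $z_l(x)=u_l^\T\varphi(x)$ and
\begin{equation}\label{eq:F}
F_U(x)=\prod_{l=1}^r\{1+t_l\bar\kappa(x)\}^{1/2}
\min\big[\exp\{-t_lz_l(x)^2/2\},\ \exp(\log^2p)\big].
\end{equation}
Let $Z(U)=\int F_U\,d\mu$, and let $\mu_U$ be the design with density $F_U/Z(U)$
with respect to $\mu$. The exponential factor has the form of a Gaussian fitness
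function, so $\mu_U$ can be read as a population after selection on the traits
$z_l$.

Let $\cU$ be the set of $U$ with $|u_l^\T u_{l'}-1_{\{l=l'\}}|\le1/\log p$ for
all $l,l'$. In Case A, $z_l(x)=x^\T A_lx$ for a symmetric matrix $A_l$ with zero
diagonal and $2\|A_l\|_F^2=\|u_l\|^2$. In that case we also require
$\|A_l\|\le p^{-1/4}$ in the definition of $\cU$.

Fix $0<s<1$ and a measure $\nu=\sum_l\nu_l\delta_{\lambda_l}$ with $\nu_l\ge0$
and total mass $|\nu|<s$. Let $P_{U,\nu}$ be the law under which
\begin{equation}\label{eq:hard}
X\sim\mu_U,\qquad
Y=\sum_l(\nu_l/\lambda_l)^{1/2}z_l(X)+(s-|\nu|)^{1/2}\varepsilon,
\end{equation}
with $\varepsilon\sim N(0,1)$ independent of $X$.

\begin{lemma}\label{la:4}
The laws $\mu_U$, $U\in\cU$, are regular. In Case B their densities are at most
$\exp(2\sum_lt_l)$. In Case A, for large $p$ and uniformly over $U\in\cU$, we
have $P_{U,\nu}\in\cP(a,b)$ and $V(P_{U,\nu})=|\nu|+o(1)$.
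\end{lemma}

\begin{proof}
In Case B all $t_l\ge0$, so $F_U\le\exp(\sum_lt_l)$. Jensen's inequality gives
$Z(U)\ge\exp(-\sum_lt_l\|u_l\|^2/2)\ge\exp(-\sum_lt_l)$. It remains to treat
Case A. Write $z=(z_1,\dots,z_r)^\T$.

\emph{Step 1: integrability.} For a symmetric $A$ with zero diagonal and $y>0$,
\[
\mu\big(x^\T Ax>2\|A\|_F\sqrt y+2\|A\|y\big)\le e^{-y}
\]
\citep[Example~2.12]{Boucheron2013}. Apply this to $w^\T z$, for $w$ in a fixed
fine net of the unit sphere of $\RR^r$. For each $\epsilon'>0$ and large $p$, we
get $\mu(\|z\|^2/2>y)\le Ce^{-(1-\epsilon')y}$ for all $y\le\log^3p$. Choose
$0<\vartheta<1$ with $\vartheta\ge\max_l(-t_l)$. Then
$F_U\le C\exp\{\min(\vartheta\|z\|^2/2,\,r\log^2p)\}$. Integrating the tail bound
shows that $F_U$ is bounded in $L^\omega(\mu)$ for $1<\omega<1/\vartheta$.

\emph{Step 2: asymptotic independence.} This step is a direct version of an
argument for Gaussian chaos; compare \cite{Nourdin2014}. Take any sequence of
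$U\in\cU$, and of quadratic polynomials $q$ with mean zero and variance one under
$\mu$. Write $q=\sum_lc_lz_l+q_0$, with $q_0$ orthogonal to all $z_l$ in
$L^2(\mu)$. Then $\sum_lc_l^2+\Var_I(q_0)=1+o(1)$.

Fix $w\in\RR^r$ and $y\in\RR$. Put $A=\sum_lw_lA_l$ and
$\chi(\zeta)=\EE_\mu\exp(\mathrm i\zeta w^\T z+\mathrm iyq_0)$. Since
$\tr A=0$, Gaussian integration by parts gives
\[
\chi'(\zeta)=-\EE_\mu\big[\{2\zeta\|Ax\|^2+y(Ax)^\T\nabla q_0\}
\exp(\mathrm i\zeta w^\T z+\mathrm iyq_0)\big].
\]
The variable $2\|Ax\|^2$ has mean $\|w\|^2+o(1)$. The variable
$(Ax)^\T\nabla q_0$ has mean $\EE_\mu(q_0\,w^\T z)=0$. Both are quadratic
polynomials, and both have variance $O(\|A\|^2)=o(1)$, because
$\|AB\|_F\le\|A\|\|B\|_F$. Hence
$\chi'(\zeta)=-\zeta\|w\|^2\chi(\zeta)+o(1)$ uniformly on $[0,1]$, and so
$\chi(1)=e^{-\|w\|^2/2}\chi(0)+o(1)$.

Pass to a subsequence along which the $c_l$ converge and $q_0$ converges in law
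to some $\Xi$. Under $\mu$, the pair $(z,q_0)$ then converges in law to
$(g,\Xi)$, where $g\sim N(0,I_r)$ is independent of $\Xi$. By \eqref{eq:hyper}
all moments converge. In particular $\EE\Xi=0$ and
$\EE\Xi^4\le15(\EE\Xi^2)^2$.

\emph{Step 3: change of measure.} Jointly with $(z,q_0)$, the weight $F_U$
converges in law to $\prod_l(1+t_l)^{1/2}\exp(-t_lg_l^2/2)$. This is the density
of $N\{0,\mathrm{diag}(\lambda_l)\}$ with respect to $N(0,I_r)$. By Step 1 and
\eqref{eq:hyper}, the product of $F_U$ with any fixed polynomial in $(z,q_0)$ is
uniformly integrable. Hence $Z(U)\to1$, which proves regularity. Moreover, under
$\mu_U$, the moments of $q$ converge to those of
$\sum_lc_l\lambda_l^{1/2}g_l+\Xi$, with the limiting values of the $c_l$. This
variable has kurtosis at most $15$, and variance
\[
\sum_l\lambda_lc_l^2+\Big(1-\sum_lc_l^2\Big).
\]
This is a convex combination of $1,\lambda_1,\dots,\lambda_r$, so it lies in a
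fixed compact subset of $(a,b)$.

The sequences were arbitrary, so these conclusions hold uniformly in $U$ and
$q$. For linear $q$ all $c_l$ vanish. Thus the covariance matrix $\Sigma$ of
$\mu_U$ satisfies $\|\Sigma-I\|=o(1)$, and
$\Var_\Sigma(q)=\{1+o(1)\}\Var_I(q)$ uniformly in $q$. Since $F_U$ is even,
$\EE X=0$ and $\Cov(X,Y)=0$. The moments of $Y$ converge to those of $N(0,s)$.
Condition~\ref{con:1} follows. Finally, $V$ is the variance of the sum in
\eqref{eq:hard}, which converges to $|\nu|$.
\end{proof}

Let $\pi$ be the law under which the $u_l$ are independent $N(0,I_D/D)$. Draw
$U$ from the prior proportional to $1_\cU(U)Z(U)^n\pi(dU)$, and then draw $n$
independent observations from $P_{U,\nu}$. Let $\MM_\nu$ be the resulting law of
the data, and $\QQ$ that of $\bx$. The factor $Z(U)^n$ cancels the normalizing
constants, so the law of $(U,\bx)$ is proportional to
\begin{equation}\label{eq:joint}
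1_\cU(U)\prod_{i=1}^nF_U(x_i)\,\pi(dU)\,\mu^n(d\bx).
\end{equation}
The law $\QQ$ depends on the nodes, but not on the weights $\nu_l$. Given $U$,
Lemmas~\ref{la:3} and \ref{la:4} apply, so the bound of Lemma~\ref{la:3} holds
under $\QQ$. Taking $m$ large shows that $\QQ(\cG^c)$ is negligible.

\begin{lemma}\label{la:5}
Uniformly over $\bx\in\cG$, the following hold.
\begin{enumerate}
\item[(i)] Up to a negligible relative error, $d\QQ/d\mu^n$ is a constant
multiple of
\[
\Lambda(\bx)=\prod_l\Big\{\frac{\prod_i(1+t_lK_{ii})}{\det(I+t_lK)}\Big\}^{1/2}.
\]
\item[(ii)] Under $\MM_\nu$, the law of $(y_1,\dots,y_n)$ given $\bx$ is within
negligible total variation distance of $N\{0,g_\nu(K)\}$, where
\begin{equation}\label{eq:g}
g_\nu(x)=s+\sum_{j\ge1}m_j(\nu)(1-1/x)^j,\qquad m_j(\nu)=\sum_l\nu_l\lambda_l^j .
\end{equation}
\end{enumerate}
Now take two constructions in the same case and with the same $s$, with measures
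$\nu,\nu'$ and design laws $\QQ,\QQ'$. If $m_j(\nu)=m_j(\nu')$ for
$1\le j\le k$, and
\begin{equation}\label{eq:small}
n(n/D+1/p)^{k+1}\to0,
\end{equation}
then $\TV(\MM_\nu,\MM_{\nu'})\le\TV(\QQ,\QQ')+o(1)$.
\end{lemma}

\begin{proof}
On $\cG$ we have $\bar\kappa(x_i)=K_{ii}$. Remove from \eqref{eq:joint} the
indicator of $\cU$ and the cap $\exp(\log^2p)$ in \eqref{eq:F}. The resulting
measure in $U$ is $\Lambda(\bx)\Pi_\bx(dU)$, where under $\Pi_\bx$ the $u_l$ are
independent and
\[
u_l\sim N(0,\Gamma_l),\qquad \Gamma_l=(DI+t_l\Phi^\T\Phi)^{-1}.
\]
The original measure is this one times a factor in $[0,1]$. The factor equals
one if $U\in\cU$ and $z_l(x_i)^2\le2\log^2p$ for all $i$ and $l$. We check that
this event fails with negligible $\Pi_\bx$-probability.

The eigenvalues of $D\Gamma_l$ are bounded, and all but $n$ of them equal one.
So $u_l^\T u_{l'}$ has mean $1_{\{l=l'\}}+O(n/D)$ and variance $O(1/D)$. It is a
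quadratic polynomial of normal variables, so its higher moments show that a
deviation of order $1/\log p$ has negligible probability. In Case A, for a unit
vector $w$, the variable $w^\T A_lw$ is centered normal with variance $O(1/D)$.
A $1/4$-net of the sphere gives
$\Pi_\bx(\|A_l\|>p^{-1/4})\le2\cdot9^p\exp(-p^{3/2}/C)$. Finally, the vector
$(z_l(x_i))_{i\le n}=\Phi u_l$ is centered normal with covariance matrix
$K(I+t_lK)^{-1}$, whose norm is bounded. So the cap is active with probability
at most $Cn\exp(-\log^2p/C)$.

This proves (i). It also shows that the law of $U$ given $\bx$ is within
negligible total variation distance of $\Pi_\bx$. Under $\Pi_\bx$, the responses
are centered normal with covariance matrix
\[
(s-|\nu|)I+\sum_l(\nu_l/\lambda_l)K(I+t_lK)^{-1}.
\]
By \eqref{eq:id}, $x/\{\lambda_l(1+t_lx)\}=\sum_{j\ge0}\lambda_l^j(1-1/x)^j$ for
$|x-1|\le\gamma$. This proves (ii).

For the last claim, note that $g_\nu$ and $g_{\nu'}$ are bounded away from zero
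and infinity on $[1-\gamma,1+\gamma]$. By \eqref{eq:g}, they differ there by at
most $C|x-1|^{k+1}$. The matrices $g_\nu(K)$ and $g_{\nu'}(K)$ have the same
eigenvectors. On $\cG$, the Kullback--Leibler divergence between the two normal
laws is therefore at most $C\,\tr(K-I)^{2k+2}$. Its mean under $\QQ$ tends to
zero, by Lemma~\ref{la:3} and \eqref{eq:small}. Pinsker's inequality completes
the proof.
\end{proof}

The next lemma shows that the perturbation of the design cannot itself be
detected.

\begin{lemma}\label{la:6}
In Case A, $\KL(\QQ\,\|\,\mu^n)\le Cn^2/p^3+o(1)$.
\end{lemma}

\begin{proof}
Let $\ell=\log(d\QQ/d\mu^n)$, which is symmetric in the $n$ points. Let
$\bx\sim\QQ$, and obtain $\bx'$ by replacing $x_n$ with an independent
$x_n'\sim\mu$. The modified logarithmic Sobolev inequality for product measures
\citep[Chapter~6]{Boucheron2013} gives
\begin{equation}\label{eq:lsi}
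\KL(\QQ\,\|\,\mu^n)\le n\,\EE\{\ell(\bx)-\ell(\bx')\}_+^2 .
\end{equation}
Indeed, entropy is subadditive over coordinates. In one coordinate, the entropy
of $e^\ell$ is at most
$\Cov_\mu(e^\ell,\ell)=\EE_{\mu\otimes\mu}\{(e^\ell-e^{\ell'})(\ell-\ell')_+\}$,
and $e^\ell-e^{\ell'}\le e^\ell(\ell-\ell')$.

By \eqref{eq:F} and \eqref{eq:joint}, we always have
\[
\ell(\bx)-\ell(\bx')\le\sup_{U\in\cU}\log\{F_U(x_n)/F_U(x_n')\}
\le C(\log^2p+\|x_n'\|^4).
\]
Given $U$, Lemma~\ref{la:3} applies to both $\bx$ and $\bx'$. So one of them
falls outside $\cG$ with negligible probability. By the Cauchy--Schwarz
inequality, this event contributes $o(1)$ to \eqref{eq:lsi}.

Suppose that both lie in $\cG$. By Lemma~\ref{la:5}(i), we may replace $\ell$ by
$\log\Lambda$. Let $\Phi_-$ and $K_-$ be formed from the first $n-1$ points. By
the Schur complement formula, $\Lambda$ depends on $x_n$ only through the factor
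$\prod_l\{1-f_l(x_n)\}^{-1/2}$, where
\[
f_l(x)=\frac{\varphi(x)^\T M_l\varphi(x)}{1+t_l\kappa(x)},\qquad
M_l=\frac{t_l^2}{D^2}\Phi_-^\T(I+t_lK_-)^{-1}\Phi_- .
\]
On $\cG$ the quantity $1-f_l(x_n)$ is bounded away from zero, because a Schur
complement of $I+t_lK$ is at least its smallest eigenvalue. The same holds for
$x_n'$. Comparing both $f_l(x_n)$ and $f_l(x_n')$ with $\tr(M_l)/(1+t_l)$, we get
\[
|\log\Lambda(\bx)-\log\Lambda(\bx')|\le C\sum_l\sum_{x\in\{x_n,x_n'\}}
\big\{|\varphi(x)^\T M_l\varphi(x)-\tr M_l|+\tr(M_l)\,|\kappa(x)-1|\big\}.
\]

When $\|K_--I\|\le\gamma$, the matrix $M_l\succeq0$ has rank at most $n$ and norm
at most $C/D$. So $\tr M_l\le Cn/D$ and $\|M_l\|_F^2\le Cn/D^2$. Under $\mu$, the
mean of $\varphi^\T M_l\varphi$ is $\tr M_l$. The Jacobian of $\varphi$ at $x$
has norm at most $\sqrt2\|x\|$. The Gaussian Poincar\'e inequality,
$\Var_\mu(f)\le\EE_\mu\|\nabla f\|^2$, and \eqref{eq:hyper} give
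\[
\Var_\mu(\varphi^\T M_l\varphi)\le8\,\EE_\mu(\|x\|^2\|M_l\varphi\|^2)
\le Cp\|M_l\|_F^2\le Cn/p^3 .
\]
Given $U$ and the first $n-1$ points, both $x_n$ and $x_n'$ have regular laws. By
\eqref{eq:hyper}, the present event therefore contributes at most
\[
Cn\{n/p^3+n^2/(D^2p)\}+o(1)\le Cn^2/p^3+o(1)
\]
to \eqref{eq:lsi}, where we used $n\le p^2$.
\end{proof}

\subsection{Proofs of the Theorems}

We use the usual two-prior bound. Suppose that two priors give data laws $\MM$
and $\MM'$, and that the target is at least $v$ under the first and at most
$v'<v$ under the second. Then the minimax absolute error is at least
\begin{equation}\label{eq:lecam}
(v-v')\{1-\TV(\MM,\MM')\}/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{tm:1}]
For the upper bound, use the reductions and notation of the proof of
Lemma~\ref{la:2}. For a normal design and $p\le N$, the standard Wishart bound
is $\EE\epsilon^2\le Cp/N$. With \eqref{eq:ols}, it gives
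$\PP(\mathcal E^c)\le Cp/n$. Since $\Sigma=I$ and third moments vanish, the
conditional mean of $\widehat m_1$ on $\mathcal E$ is
\[
\|S^{-1/2}(\widehat\theta-\theta)\|^2+\tfrac12\tr(S^{-1}\Psi S^{-1}\Psi)
=V-\tr\{(S-I)\Psi^2\}+O(\epsilon^2+\|\widehat\theta-\theta\|^2).
\]
Here we used $\|\Psi\|_F^2=2V\le2$. The trace on the right has mean zero and
variance $2\|\Psi^2\|_F^2/N\le8/N$. By Lemma~\ref{la:1}, the conditional standard
deviation of $\widehat m_1$ is at most $C(n^{-1/2}+p/n)$. The upper bound follows.

For the lower bound, let $X\sim N(0,I)$. Compare
$Y=\beta X_1X_2+\varepsilon/2$ for $\beta=1/2$ and $\beta=1/2+1/(4\sqrt n)$. The
divergence between the data laws is $1/8$, so \eqref{eq:lecam} gives the term
$n^{-1/2}$.

Next let $d=2$ and $v=c_1\min(1,p/n)$, for a small constant $c_1$. Compare
$Y=\varepsilon/\sqrt2$ with
\[
Y=v^{1/2}u^\T\varphi(X)+(1/2-v)^{1/2}\varepsilon,\qquad u\sim N(0,I_D/D).
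\]
Given $\bx$, the responses are centered normal, with covariance matrices $I/2$
and $I/2+v(K-I)\succeq I/4$. The divergence is thus at most
$Cv^2\EE\|K-I\|_F^2\le Cv^2(n^2/D+n/p)\le Cc_1^2$. There is an absolute constant
$c_0>0$ such that $c_0\le\|u\|^2\le1/c_0$ with probability at least $0.9$.
Conditioning the prior on this event changes the data law by at most $0.1$ in
total variation. For small $c_1$, all the laws are then in $\cN$, and
$V=v\|u\|^2\ge c_0v$ under the prior. Now \eqref{eq:lecam} gives the term
$\min(1,p/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:2}]
(i) For $k=0$ we have $\widehat V_0=1/2$, and the claim is trivial. For $k\ge1$
we have $\Delta_k\to0$. Also $h_k(0)=0$, and $1-2/(\tau_k+1)\le h_k\le1$ on
$[a,b]$. Since $0\le V\le1$, every number $Vh_k(x)+1/(\tau_k+1)$ with
$x\in[a,b]$ is within $1/(\tau_k+1)$ of $V$. Now apply Lemma~\ref{la:2}.

(ii) Let $k\ge1$, and fix $a<a'<b'<b$ and $0<s'<s<1$. Let
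$\lambda_1<\dots<\lambda_{k+1}$ be the points of $[a',b']$ at which
$T_k\{(a'+b'-2x)/(b'-a')\}$ takes the values $1,-1,1,\dots$ in turn. The Lagrange
weights $w_l=\prod_{l'\ne l}\lambda_{l'}/(\lambda_{l'}-\lambda_l)$ have the same
signs as these values. They satisfy $\sum_lw_lf(\lambda_l)=f(0)$ for all
polynomials $f$ of degree at most $k$. Hence
\[
\sum_lw_l=1,\qquad\sum_lw_l\lambda_l^j=0\quad(1\le j\le k),\qquad
\sum_l|w_l|=\tau':=T_k\Big(\frac{b'+a'}{b'-a'}\Big).
\]
For $k=0$, take $\lambda_1=w_1=\tau'=1$. Define
\begin{equation}\label{eq:nupm}
\nu_\pm=\frac{2s'}{\tau'+1}\sum_l\max(\pm w_l,0)\,\delta_{\lambda_l}.
\end{equation}
These measures have the same moments of orders $1,\dots,k$. Their masses are
$s'$ and $s'-2s'/(\tau'+1)$.

Use Case A with the full set of nodes for both measures, so that $\QQ=\QQ'$. The
assumption $n\ll n_{k+1}$ gives $n^{k+2}\ll p^{2k+2}$ and $n\ll p^{k+1}$, so
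\eqref{eq:small} holds. By Lemma~\ref{la:5},
$\TV(\MM_{\nu_+},\MM_{\nu_-})\to0$. Lemma~\ref{la:4} and \eqref{eq:lecam} give
$\liminf\mathcal R\{\cP(a,b)\}\ge s'/(\tau'+1)$. Now let $s'\to1$, $a'\to a$ and
$b'\to b$.

If $\liminf\log n/\log p\ge2$, then (i) applies for every $k$, and
$\tau_k\to\infty$. Otherwise (ii) applies along a subsequence, for some fixed
$k$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:3}]
(i) We have $h_k^-\le1\le h_k^+$ on $[a,b]$. By Lemma~\ref{la:2} and Markov's
inequality, $\PP(V\notin\widehat I_k)\le C\Delta_k^{1/2}\to0$. For laws in
$\cN\subset\cP(1,1)$, the same lemma gives
$\widehat m(h_k^\pm)=Vh_k^\pm(1)+o_P(1)$. This yields the stated endpoints.

(ii) Let $\nu_0=v\delta_1$. Every $v'$ in the interior of $J_k(v)$ is the mass
of a finitely supported measure on $(a,b)$ whose moments of orders $1,\dots,k$
are those of $\nu_0$. For $k=0$ take $v'\delta_1$, and for $k=1$ take
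$v'\delta_{v/v'}$. For $k=2$, let $\rho$ be the probability law with mean one on
two points $a'\in(a,1)$ and $b'\in(1,b)$, and take $v\rho(dx)/x$. Its first two
moments equal $v$. Its mass is $v+v(1-a')(b'-1)/(a'b')$, which takes every
required value as $a'$ and $b'$ vary.

Choose $v_-<v_+$ in the interior of $J_k(v)$ with $J\subset(v_-,v_+)$. Let
$\nu_\pm$ be corresponding measures, and choose $\max(v,v_+)<s<1$. Apply Case A
to each of $\nu_0$, $\nu_-$ and $\nu_+$, with its own support as the set of
nodes. For $\nu_0$ we have $F_U\equiv1$. So $\MM_{\nu_0}$ is a mixture over laws
\eqref{eq:model} with $X\sim N(0,I)$ and $V=v+o(1)$.

Since $n\ll n_{k+1}\le p^{3/2}$, Lemmas~\ref{la:5} and \ref{la:6} give
$\TV(\MM_{\nu_0},\MM_{\nu_\pm})\to0$. By honesty and Lemma~\ref{la:4}, the
interval $\widehat I$ contains a point above $J$ with $\MM_{\nu_+}$-probability
at least $1-\alpha-o(1)$. Likewise, it contains a point below $J$ with
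$\MM_{\nu_-}$-probability at least $1-\alpha-o(1)$. Hence
$\MM_{\nu_0}(\widehat I\supset J)\ge1-2\alpha-o(1)$. For each $p$, some component
of this mixture satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:4}]
Let $W$ list the $O(p^d)$ multilinear monomials of $X$ of degree at most $d$,
including the constant. Put $G=\EE(WW^\T)$ and $c=\EE(YW)$. The design density
$\rho$ satisfies $\int(\rho-1)^2d\mu\le\eta$. By the Cauchy--Schwarz inequality
and \eqref{eq:hyper}, $\|G-I\|\le C\eta^{1/2}$. Choose $\eta_0$ so that this is
at most $1/2$. Then $e_d=\EE Y^2-c^\T G^{-1}c$, and $\EE Y^2$ is estimated by a
sample mean. Apply Lemma~\ref{la:1} with $R=Y$ and $N=n$.

If $\eta=0$, then $G=I$, and $\widehat m_1$ estimates $c^\T G^{-1}c$ consistently
when $n\gg p^{d/2}$. If $0<\eta\le\eta_0$, use $h(x)=1-(1-x)^k$. The bias of
$\widehat m(h)$ is at most $2^{-k}$. Its variance tends to zero for every fixed
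$k$ when $\liminf\log n/\log p\ge d$. The same arguments apply to $e_{d-1}$, with
$d-1$ in place of $d$. This proves both sufficiency claims.

Conversely, suppose that $V^{(d)}$ can be estimated uniformly consistently along
a subsequence on which $n\le p^{d-\epsilon}$, where $0<\epsilon<1$. More data
cannot increase the minimax risk, so we may take
$n=\lfloor p^{d-\epsilon}\rfloor$. By the first part, $e_{d-1}$ can be estimated
uniformly consistently at this sample size. Then so can $e_d$.

Choose $k\ge1$ so large that \eqref{eq:small} holds. Use Case B with the
measures \eqref{eq:nupm}, taking $b'=1$ and $a'>1/2$ so close to one that
$\exp(2\sum_lt_l)\le1+\eta$. By \eqref{eq:hyper}, $\EE Y^4\le Cs^2$ under
\eqref{eq:hard}. For a small fixed $s$, Lemma~\ref{la:4} then shows that all the
laws $P_{U,\nu_\pm}$ satisfy Condition~\ref{con:2}. Under them,
$e_d=s-|\nu_\pm|$ exactly, and these two values differ by a positive constant.
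But $\TV(\MM_{\nu_+},\MM_{\nu_-})\to0$ by Lemma~\ref{la:5}. By \eqref{eq:lecam},
$e_d$ cannot be estimated uniformly consistently, which is a contradiction.
\end{proof}

\end{document}
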